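# Aggregative Structure Is Necessary and Sufficient for Scalable Distributed Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aggregative optimization, agents are coupled through an average of local contributions, so they can cooperate through messages whose size does not grow with the team. In this paper, we ask which other couplings allow such scalable cooperation, and we prove that there are essentially none. We consider $N$ stable dynamical agents with private costs and an arbitrary Lipschitz, possibly nonconvex, coupling cost. If the team can approach its optimum on every network with $k$ bits per link, then the coupling is uniformly close to a smooth aggregative cost with aggregate dimension $2^{O(k)}$. Conversely, every aggregative cost of dimension $d$ can be driven near its global optimum with $O(\log d)$ bits per link. No constant depends on $N$. For smooth costs, asking only for stationary points does not enlarge the class. We also classify the costs that can be optimized on a fixed planar network using local exchanges and a short broadcast. A multi-robot formation problem shows that the relation between $k$ and $d$ is sharp.

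## I. Introduction

Research on distributed optimization usually starts from a cost structure and designs a law for it. The cost-coupled, constraint-coupled, and aggregative setups of cooperative robotics all arose in this way [4]. This leaves open whether a much larger class of tasks, not yet identified, can also be handled by large teams. We organize the related literature in two parts: (i) distributed feedback and aggregative optimization, and (ii) communication and structure theorems.

Distributed aggregative optimization was introduced in [2]. Carnevale, Mimmo, and Notarstefano [1] brought it to nonlinear plants and nonconvex costs. Their law reaches stationary points on every strongly connected balanced digraph, and each agent transmits $2d$ signals regardless of the team size. They contrast this fully coupled problem with the partition-based one of [3], where only neighbors interact. Gradient-free methods are developed in [5]. Near-global solutions for a convex function of the aggregate are obtained by randomization in [6]. All these works take the cost structure as an assumption.

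On the communication side, [7] shows that efficient allocation protocols must reveal prices. The work [8] coordinates linearly separable convex programs with a short broadcast and proves lower bounds for matching. The theory of nonlinear large deviations [9]–[11] derives mean-field approximations from the assumption that a function has few distinct gradients. The closest inverse theorem known to us is due to Blais and Yoshida [12]: a property testable from boundedly many samples is essentially determined by boundedly many densities. The reduction of streaming algorithms to linear sketches [13] has a similar spirit. In our setting, no agent has to evaluate the cost, and each side of a cut may inspect all of its own data.

The main contribution of this work is a converse to the aggregative framework. From the existence of near-optimal laws with limited communication, we construct aggregation rules $\phi_i$ and a function $g$ such that the coupling cost is close to $Ng\big(\frac1N\sum_i\phi_i(x_i)\big)$ at every configuration. We assume no convexity, symmetry, or algebraic form of the cost, and no particular form of the law. A matching feedback law then identifies the communication needed by a task with the logarithm of its aggregate dimension. When the law can be tailored to one planar network, we prove that the only additional possibility is to aggregate over bounded clusters, which combines the setups of [1] and [3]. To our knowledge, these are the first such characterizations.

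Section II gives the setup, Section III states the results, and Section IV proves them. Section V treats examples and sharpness. Three lemmas are proved in the appendices.

*Notation.* We write $[N]=\{1,\dots,N\}$, $x_B=(x_i)_{i\in B}$, and $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$. The Euclidean norm is $\|\cdot\|$. Lipschitz constants on the aggregate space $\mathbb R^d$ refer to $\|\cdot\|_\infty$. Mutual information $I(\cdot\,;\cdot)$ is measured in bits.

## II. Problem Formulation and Preliminaries

We consider agents with dynamics $\dot x_i=p_i(x_i,u_i)$, where $x_i\in\mathbb R^n$, $u_i\in U_i$, and $i\in[N]$.

**Assumption II.1.** Agent $i$ knows a map $h_i:U_i\to\mathbb R^n$ such that, under each constant input $\bar u\in U_i$,
$$\|x_i(t)-h_i(\bar u)\|\le\delta_1e^{-\delta_2t}\|x_i(0)-h_i(\bar u)\|$$
for every initial state, with known $\delta_1,\delta_2>0$. The set $X_i:=h_i(U_i)$ is compact and has diameter at most $1$. The agent starts from a fixed point of $X_i$. □

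Let $X:=\prod_iX_i$. The team seeks a steady state solving
$$V(c):=\min_{x\in X}J_c(x),\qquad J_c(x):=F(x)+\sum_{i=1}^Nc_i(x_i).\tag{1}$$
The coupling $F$ describes the common task and is public. The cost $c_i$ is private: it is available only to agent $i$, through measurements of $c_i(x_i(t))$.

**Assumption II.2.** For all $x,x'\in X$, it holds $|F(x)-F(x')|\le\sum_i\|x_i-x_i'\|$. Each $c_i$ maps $X_i$ into $[0,1]$ and is $1$-Lipschitz on the unit neighborhood of $X_i$. □

Up to scaling, this only requires each agent to have bounded marginal influence. Both assumptions hold throughout the paper.

A *policy* assigns to every admissible $c$ a random final configuration $\hat x\in X$. It is *$\varepsilon$-optimal* if $\mathbb E J_c(\hat x)\le V(c)+\varepsilon N$ for every admissible $c$.

A *$k$-bit law* on a digraph is any causal distributed law in which each edge carries at most $k$ bits over the whole run. Transmission instants may not depend on $c$, since timing would otherwise be a hidden channel. Local memory and computation are unrestricted. All randomness comes from a shared seed $\xi$ independent of $c$. Each agent eventually holds a constant input $\hat u_i$, and the law induces the policy $\hat x_i=h_i(\hat u_i)$.

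Our necessity result needs less than a bound on bits. The *inflow* of a policy into $B\subseteq[N]$ is the supremum of $I(c;\hat x_B)$ over all finitely valued random $c$ with $c_B$ deterministic.

**Definition II.3.** The coupling $F$ satisfies the *$(\varepsilon,k)$-cut condition* if, for every $B\subseteq[N]$, some $\varepsilon$-optimal policy has inflow at most $k$ into $B$. □

The policy may depend on $B$ and need not be implementable. The condition holds whenever every directed ring admits an $\varepsilon$-optimal $k$-bit law. Indeed, if the agents of $B$ are consecutive on the ring, then $\hat x_B$ is determined by $c_B$, $\xi$, and the $k$ bits entering $B$.

**Definition II.4.** Let $\Lambda\ge1$ and $\zeta\ge0$. The coupling $F$ is *$(d,\Lambda,\zeta)$-aggregative* if there are $\phi_i:X_i\to[0,1]^d$ and $f_i:X_i\times[0,1]^d\to\mathbb R$ such that
$$\sup_{x\in X}\Big|F(x)-\sum_{i=1}^Nf_i(x_i,\sigma(x))\Big|\le\zeta N,\qquad\sigma(x):=\operatorname{avg}_i\phi_i(x_i),\tag{2}$$
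where each $f_i(x_i,\cdot)$ is $\Lambda$-Lipschitz and each $f_i(\cdot,s)$ has oscillation at most $\Lambda$. □

The sum in (2) is the cost structure of [1], [2].

Throughout, $\eta=1/M$ for an integer $M\ge2$, and $q:=(3M)^n$. By a volume bound, we can fix points $y_{i,1},\dots,y_{i,q}\in X_i$, possibly repeated, such that every point of $X_i$ is within $\eta$ of one of them. For $a\in[q]^N$, we call $y_a:=(y_{i,a_i})_i$ a *grid configuration*.

We use two standard facts.

- *Fano's inequality* [17]. If $m$ is uniform on $d$ values and can be recovered from $Z$ with probability at least $1/2$, then $I(m;Z)\ge\frac12\log_2d-1$.
- *Hoeffding's maximal inequality* [18]. Let each of $H_1,\dots,H_L$ be a sum of independent centered variables, lying in intervals whose squared lengths sum to at most $v$. Then
$$\mathbb E\max_lH_l\le\sqrt{v\ln(L)/2}.\tag{3}$$

## III. Characterization of Scalable Problems

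The next theorem is the main result of the paper.

**Theorem III.1.** *Let $F$ satisfy the $(\varepsilon,k)$-cut condition with $\varepsilon\le\eta^3/q$. Then there are an integer $d$ with*
$$\log_2d\le2+48\,q^2\eta^{-3}k,\tag{4}$$
*maps $\phi_i:X_i\to[0,1]^d$, and a $1$-Lipschitz $g:\mathbb R^d\to\mathbb R$ such that*
$$\sup_{x\in X}\Big|F(x)-N\,g\Big(\frac1N\sum_{i=1}^N\phi_i(x_i)\Big)\Big|\le6\eta N.\tag{5}$$
*Further, $\phi_i$ and $g$ can be chosen smooth, with derivatives of each order bounded in terms of $n$, $\eta$, and $k$ only.*

Thus a smooth aggregative model can replace $F$, at a loss of at most $12\eta$ per agent, for all private costs at once.

**Remark III.2.** The cut condition also covers analog signals. Suppose that an $\varepsilon$-optimal law makes $\hat x_B$ a function of $c_B$ and of the steady-state value $v\in[0,1]^p$ of the signals entering $B$. Suppose also that $\frac1N\sum_{i\in B}\|\hat x_i(v)-\hat x_i(v')\|\le L\|v-v'\|_\infty$. Rounding $v$ down to multiples of $\varepsilon/L$ changes $J_c$ by at most $2\varepsilon N$. This gives a $3\varepsilon$-optimal policy with inflow at most $p\log_2(1+L/\varepsilon)$, however long the transient lasts. □

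We now describe a matching law, called *Aggregative Polling Feedback*. It polls a few agents and uses their answers to select one of a short list of decentralized plans. Let $F$ satisfy (2), and set
$$\beta:=\frac\eta\Lambda,\qquad T:=\Big\lceil\frac{\ln q}{2\beta^2}\Big\rceil,\qquad S:=\Big\lceil\frac{(2T+1)\ln(2d+2)}{2\beta^2}\Big\rceil.$$

A *test* is an array $\ell=(\ell_i(a))_{i\in[N],a\in[q]}$. A word $w=(\ell^1,\dots,\ell^t)$ of tests defines probability distributions on $[q]$ by
$$\mu_i^w(a)\propto\exp\Big(-4\beta\sum_{j=1}^t\ell_i^j(a)\Big).\tag{6}$$
We regard the $m$-th component of the aggregation rules as the test $\phi^m:=(\phi_i^m(y_{i,a}))_{i,a}$, and write $\phi_i(\mu):=\sum_a\mu(a)\phi_i(y_{i,a})$. Let $\mathcal S$ be the set of points $\operatorname{avg}_i\phi_i(\mu_i^w)$, where $w$ ranges over words of length at most $T$ in the symbols $\pm\phi^m$.

Given tables $\hat c_i:[q]\to[0,1]$ and $s\in\mathcal S$, let
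$$\underline f_i(s):=\min_af_i(y_{i,a},s),\qquad\ell_i^s(a):=\frac{\hat c_i(a)+f_i(y_{i,a},s)-\underline f_i(s)}{2\Lambda}\in[0,1].$$
A *plan* is a pair $(s,w)$, where $s\in\mathcal S$ and $w$ is a word of length at most $T$ in the symbols $\pm\phi^m$ and $\ell^s$. Its score is
$$Q(s,w):=\operatorname{avg}_i\underline f_i(s)+2\Lambda\operatorname{avg}_i\langle\ell_i^s,\mu_i^w\rangle+\Lambda\big\|\operatorname{avg}_i\phi_i(\mu_i^w)-s\big\|_\infty.\tag{7}$$
The list of plans and the first average in (7) are public. The $i$-th terms of the other two averages depend only on public data and $\hat c_i$.

> **Algorithm 1: Aggregative Polling Feedback (agent $i$)**
>
> 1. Command the set-points $y_{i,1},\dots,y_{i,q}$ in turn, each for a time $\tau$ with $2\delta_1e^{-\delta_2\tau}\le\eta/2$. At the end of the $a$-th interval, measure $c_i$ and store the nearest element of $\{0,\eta,\dots,1\}$ as $\hat c_i(a)$.
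> 2. Read $S$ independent uniform agent indices from the seed. Flood their tables one at a time, forwarding each table once.
> 3. Replace the last two averages in (7) by averages over the sample. Select a plan $(s,w)$ of least estimated score, breaking ties in a fixed order.
> 4. Draw $a_i\sim\mu_i^w$ independently and hold the set-point $y_{i,a_i}$.

If $N\le S$, the agents instead flood all tables and select a common minimizer of
$$\hat J(a):=\operatorname{avg}_i\big[\hat c_i(a_i)+f_i(y_{i,a_i},\sigma(y_a))\big].$$

**Theorem III.3.** *Let $F$ be $(d,\Lambda,\zeta)$-aggregative. On every strongly connected digraph, Algorithm 1 is a $(2\zeta+16\eta)$-optimal $k$-bit law with*
$$k=Sq\lceil\log_2(M+1)\rceil\le\kappa(n,\eta)\,\Lambda^4\log_2(2d),$$
*where $\kappa(n,\eta)$ depends only on $n$ and $\eta$.*

Let $\mathsf C_\varepsilon(F)$ be the least $k$ such that every strongly connected digraph admits an $\varepsilon$-optimal $k$-bit law. Let $\mathsf D_\zeta(F)$ be the least $d$ such that $F$ is $(d,1,\zeta)$-aggregative. The two theorems give, for every $N$ and $F$,
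$$\log_2\mathsf D_{6\eta}(F)\le2+48q^2\eta^{-3}\,\mathsf C_{\eta^3/q}(F),\qquad\mathsf C_{18\eta}(F)\le\kappa(n,\eta)\log_2\big(2\mathsf D_\eta(F)\big).$$

We next consider a family $(F_N)$ of couplings, with $n$ fixed and the workspaces allowed to depend on $N$.

**Corollary III.4.** *The following statements are equivalent.*

*(a) For every $\varepsilon>0$, it holds $\sup_N\mathsf C_\varepsilon(F_N)<\infty$.*

*(b) For every $\varepsilon>0$, there is $k$ such that every $F_N$ satisfies the $(\varepsilon,k)$-cut condition.*

*(c) For every $\zeta>0$, there are $d,\Lambda$ such that every $F_N$ is $(d,\Lambda,\zeta)$-aggregative.*

*If the sets $X_i$ are convex and $\nabla F_N$ is $L$-Lipschitz uniformly in $N$, they are also equivalent to the following.*

*(d) For every $\gamma\ge1$ and $\varepsilon>0$, there is $k$ with this property: for every $N$ and every strongly connected digraph, some $k$-bit law achieves*
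$$\mathbb E\max_{y\in X}\nabla J_c(\hat x)^\top(\hat x-y)\le\varepsilon N$$
*for all private costs $c_i(x_i)=\gamma\|x_i-s_i\|^2$ with $s_i\in X_i$.*

Statement (d) asks only for approximate stationarity, with the intruder-tracking terms of the surveillance problem in [1]. Even this weaker goal forces aggregative structure.

So far, the task had to be solvable on every network. Partition-based tasks instead rely on a network that matches the cost. To include them, we fix one network $\mathcal G_N$ for each $N$.

**Assumption III.5.** The undirected graphs $\mathcal G_N$ have degrees at most $\Delta$. For every $\nu>0$, there is $b$ such that every $\mathcal G_N$ can be partitioned into connected clusters of at most $b$ agents, with at most $\nu N$ edges between clusters. □

Planar graphs of bounded degree satisfy this assumption [16].

In a *$(\rho,k)$-law*, $\hat x_i$ is a function of the seed $\xi$, the private costs within $\rho$ hops of $i$, and a message $\theta\in\{0,1\}^k$ heard by all agents. Local exchanges have unlimited size, and $\theta$ may be any function of $(c,\xi)$. For $\rho=0$, this is the coordination model of [8] with shared randomness.

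**Theorem III.6.** *Let Assumption III.5 hold. The following statements are equivalent.*

*(a) For every $\varepsilon>0$, there are $\rho,k$ such that every $F_N$ admits an $\varepsilon$-optimal $(\rho,k)$-law on $\mathcal G_N$.*

*(b) For every $\zeta>0$, there are $b,d,\Lambda$ such that, for every $N$,*
$$\sup_{x\in X}\Big|F_N(x)-N\,g\Big(\sum_{P\in\mathcal P}\frac{|P|}N\phi_P(x_P)\Big)\Big|\le\zeta N\tag{8}$$
*for some partition $\mathcal P$ of $\mathcal G_N$ into connected clusters of at most $b$ agents, some $[0,1]^d$-valued maps $\phi_P$, and some $\Lambda$-Lipschitz $g:\mathbb R^d\to\mathbb R$.*

The intuition behind the necessity results is that near-optimal actions reveal marginal values. If little information reaches a group of agents, that group can reveal only a few patterns of marginal values. These patterns become the components of the aggregate.

## IV. Analysis

The proof of Theorem III.1 has three steps.

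(i) We interpolate between two cost profiles while a small random set of agents, the probes, receives costs independent of both profiles.

(ii) We bound the change in optimal value by the mean responses of the probes.

(iii) We show that these responses have a small net, from which we build $\sigma$ and $g$.

Section IV-A carries out step (i), and Section IV-B provides the lemmas for the other two.

### A. A Probing Experiment

Fix a partition $\mathcal P$ of $[N]$, a number $A$ of labels, and continuous reference costs $e_{i,0},e_{i,1},\dots,e_{i,A}:X_i\to[0,1]$. For a collection $\mu=(\mu_P)_{P\in\mathcal P}$ of distributions on $[A]$, draw independent labels $a_P\sim\mu_P$ and give each $i\in P$ the cost $e_{i,a_P}$. We denote the resulting expected optimal value by $\bar V(\mu)$.

Set $K:=AM(M+1)$ and $R:=A(M^2-1)$. We use $K$ *slots*: the $A(M+1)$ probe slots $(j,a)\in\{0,\dots,M\}\times[A]$, and the ordinary slots $1,\dots,R$.

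Given $\mu$, $\mu'$, and a stage $r\in\{0,\dots,R\}$, each cluster $P$ independently draws a uniform slot $\omega_P$ and receives costs as follows.

- If $\omega_P=(j,a)$, each $i\in P$ receives $c_i=e_{i,0}+\frac jM(e_{i,a}-e_{i,0})$. We call $j$ the level.
- If $\omega_P$ is ordinary, the cluster draws a label $a$ from $\mu'_P$ when $\omega_P\le r$, and from $\mu_P$ otherwise. Each $i\in P$ receives $c_i=e_{i,a}$.

Let $B$ be the union of the clusters in probe slots. Each agent belongs to $B$ with probability $\eta$. The essential point is that $B$ and $c_B$ are functions of $\omega$ alone, and the law of $\omega$ does not depend on $(\mu,\mu',r)$.

We then run a policy, which may depend on $B$, and obtain $\hat x$. Define
$$Z_P(a):=\frac KM\,\mathbf 1\{\omega_P\in[M]\times\{a\}\}\,\frac1{|P|}\sum_{i\in P}(e_{i,a}-e_{i,0})(\hat x_i),\qquad\psi_P^r(a):=\mathbb EZ_P(a).\tag{9}$$
The indicator has mean $M/K$. Hence $|\psi_P^r(a)|\le1$ and
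$$\mathbb E\sum_{a=1}^AZ_P(a)^2\le\frac{AK}M=A^2(M+1).\tag{10}$$

### B. Preparatory Results

**Lemma IV.1.** *Suppose that the policies are $\varepsilon$-optimal on the costs occurring in the experiment, with $\varepsilon\le\eta^3/A$. Then*
$$\bar V(\mu')-\bar V(\mu)\le\frac1K\sum_{r=0}^{R-1}\sum_{P\in\mathcal P}|P|\,\langle\psi_P^r,\mu_P'-\mu_P\rangle+5\eta N.\tag{11}$$

Appendix A contains the proof. The lemma compares two profiles that may differ at every agent, although it observes only the probes.

For arrays $\psi=(\psi_P(z))$, where $z$ ranges over a finite set for each $P$, define
$$\|\psi\|_*:=\sum_P\frac{|P|}N\max_z|\psi_P(z)|.$$

**Lemma IV.2.** *Let $\Psi$ be a nonempty bounded set of arrays. Suppose that each $\psi\in\Psi$ is the mean of a random array $Z^\psi$ with $\mathbb E\sum_zZ_P^\psi(z)^2\le v$ for all $P$. Suppose also that $I(\psi;Z^\psi)\le k$ whenever $\psi$ is drawn uniformly from a finite subset of $\Psi$. Then $\Psi$ contains an $\eta$-net in $\|\cdot\|_*$ whose size $d$ satisfies*
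$$\log_2d\le2+2\lceil16v/\eta^2\rceil k.$$

The proof, in Appendix B, combines Maurey's empirical method [14] with Fano's inequality.

**Lemma IV.3.** *Let $\mathcal T$ be a set of tests whose rows $\ell_i$ have oscillation at most $1$, and let $a^\star\in[q]^N$. There is a word $w$ over $\mathcal T$ of length at most $T$ such that*
$$\operatorname{avg}_i\langle\ell_i,\mu_i^w\rangle\le\operatorname{avg}_i\ell_i(a_i^\star)+\beta\qquad\text{for all }\ell\in\mathcal T.$$

This is a known boosting argument (cf. [15]), which we include in Appendix C.

We also use McShane's extension formula. Suppose that a map $\sigma:X\to\mathbb R^d$ satisfies
$$F(x')-F(x)\le\Lambda N\|\sigma(x')-\sigma(x)\|_\infty+2\zeta N\qquad\text{for all }x,x'\in X.\tag{12}$$
Then
$$g(s):=\zeta+\inf_{x\in X}\big\{F(x)/N+\Lambda\|s-\sigma(x)\|_\infty\big\}\tag{13}$$
is $\Lambda$-Lipschitz and satisfies $|F-Ng\circ\sigma|\le\zeta N$. Indeed, at $s=\sigma(x')$, the choice $x=x'$ gives the upper bound on $g$, and (12) gives the lower bound.

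### C. Proof of Theorem III.1

Take singleton clusters and $A=q$. For each $B$, fix a policy provided by the cut condition. Let $\Psi$ be the set of all arrays $\psi^r$ in (9), as $(\mu,\mu',r)$ varies. To each element of $\Psi$, associate one experiment that produces it.

Draw $\psi$ from a finite subset of $\Psi$ and run its experiment. The array $Z$ is a function of $(\omega,\hat x_B)$, and $\omega$ is independent of $\psi$. Given $\omega$, both $B$ and $c_B$ are fixed, $c$ is finitely valued, and $\psi\to c\to\hat x_B$ is a Markov chain. Therefore
$$I(\psi;Z)\le I(\psi;\hat x_B\mid\omega)\le I(c;\hat x_B\mid\omega)\le k.$$

By (10), Lemma IV.2 applies with $v=q^2(M+1)$. The integer $16v/\eta^2$ is at most $24q^2M^3$, so we obtain an $\eta$-net $\psi^{(1)},\dots,\psi^{(d)}$ satisfying (4).

Replacing $\psi^r$ by a nearest net element changes the inner sum in (11) by at most $2\eta N$. Since $R\le K$, we get, for all $\mu,\mu'$,
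$$\bar V(\mu')-\bar V(\mu)\le\max_{m\in[d]}\Big|\sum_i\langle\psi_i^{(m)},\mu_i'-\mu_i\rangle\Big|+7\eta N.\tag{14}$$
Up to this point, the argument works for any reference costs on whose experiments the policies have the stated optimality and inflow.

Now choose $e_{i,0}=0$ and $e_{i,a}=\|\cdot-y_{i,a}\|$. All costs in the experiment are admissible, and the entries of $\psi^{(m)}$ lie in $[0,1]$. Assumption II.2 gives
$$\min_{x\in X}\Big\{F(x)+\sum_i\|x_i-y_{i,a_i}\|\Big\}=F(y_a).\tag{15}$$
Hence $\bar V(\mu)=\mathbb E_{a\sim\mu}F(y_a)$.

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Define
$$\lambda_{i,a}(x_i):=\frac{\chi((x_i-y_{i,a})/\eta)}{\sum_{a'}\chi((x_i-y_{i,a'})/\eta)},\qquad\phi_i^m(x_i):=\sum_{a=1}^q\lambda_{i,a}(x_i)\,\psi_i^{(m)}(a).$$
The denominator is at least $1$ on $X_i$. Thus $\phi_i$ is smooth near $X_i$, and its components have derivative bounds on $X_i$ depending only on $n$ and $\eta$.

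The distribution $\lambda_i(x_i)$ is supported on grid points within $2\eta$ of $x_i$, so $|\bar V(\lambda(x))-F(x)|\le2\eta N$. Taking $\mu=\lambda(x)$ and $\mu'=\lambda(x')$ in (14) yields
$$F(x')-F(x)\le N\|\sigma(x')-\sigma(x)\|_\infty+11\eta N.$$
Formula (13) gives a $1$-Lipschitz $g$ with error $11\eta N/2$. Finally, convolve $g$ with a fixed smooth probability density supported in $[-\eta/2,\eta/2]^d$. This preserves the Lipschitz constant, gives the derivative bounds, and adds at most $\eta N/2$ to the error. Hence (5) holds. ∎

### D. Proof of Theorem III.3

Each edge carries at most $S$ tables, on a schedule independent of $c$. This gives the stated $k$.

At each switching instant in step 1, the state is within distance $2$ of the new set-point. Each measurement is therefore taken within $\eta/2$ of that set-point, and $|\hat c_i(a)-c_i(y_{i,a})|\le\eta$. It follows that
$$|J_c(y_a)/N-\hat J(a)|\le\zeta+\eta,\qquad\min_aJ_c(y_a)\le V(c)+2\eta N.$$
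It remains to show that the selected labels satisfy
$$\mathbb E\hat J(a)\le\min\hat J+12\eta.\tag{16}$$
This is immediate for $N\le S$, so let $N>S$.

*A good plan exists.* Let $a^\star$ minimize $\hat J$, and put $\sigma^\star:=\sigma(y_{a^\star})$. Lemma IV.3 with the tests $\pm\phi^m$ gives $s\in\mathcal S$ with $\|s-\sigma^\star\|_\infty\le\beta$. A second application, with $\ell^s$ added to the tests, gives a word $w$ such that
$$\operatorname{avg}_i\langle\ell_i^s,\mu_i^w\rangle\le\operatorname{avg}_i\ell_i^s(a_i^\star)+\beta,\qquad\|\operatorname{avg}_i\phi_i(\mu_i^w)-s\|_\infty\le2\beta.$$
Consequently,
$$Q(s,w)\le\operatorname{avg}_i\big[\hat c_i(a_i^\star)+f_i(y_{i,a_i^\star},s)\big]+4\eta\le\hat J(a^\star)+5\eta.$$

*The poll finds a good plan.* There are at most $(2d+2)^{2T}$ plans. Each requires $d+1$ averages of numbers in $[0,1]$. By (3) and the choice of $S$, the largest absolute sampling error among all these averages has expectation at most $\beta$. The largest score error thus has expectation at most $3\Lambda\beta=3\eta$. Hence the selected plan has expected score at most $\min Q+6\eta$.

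*The plan is executed accurately.* Condition on the selected plan $(s,w)$. By (3),
$$\mathbb E\|\sigma(y_a)-\operatorname{avg}_i\phi_i(\mu_i^w)\|_\infty\le\sqrt{\ln(2d)/(2N)}\le\beta.$$
The Lipschitz property of $f_i$ then gives $\mathbb E\hat J(a)\le Q(s,w)+\eta$.

Adding the three errors proves (16). ∎

### E. Proof of Corollary III.4

The ring argument of Section II gives (a)⇒(b). Theorem III.1 gives (b)⇒(c), and Theorem III.3 gives (c)⇒(a). For the remaining claim, write $G(x):=\max_{y\in X}\nabla J_c(x)^\top(x-y)$.

*(c)⇒(d).* After division by $4\gamma$, the problem satisfies Assumption II.2, and its coupling still satisfies (c). Thus, for every $\varepsilon'>0$, a number of bits independent of $N$ suffices for $\mathbb EJ_c(\hat x)\le V(c)+\varepsilon'N$. Since $X$ has squared diameter at most $N$, the descent lemma gives
$$\alpha G(x)\le J_c(x)-V(c)+\tfrac12(L+2\gamma)\alpha^2N\qquad\text{for all }\alpha\in(0,1].$$
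Choosing first $\alpha$ and then $\varepsilon'$ small proves (d).

*(d)⇒(c).* Let $\gamma\ge\max\{L,1\}$. Then $J_c$ is convex, so $J_c(x)-V(c)\le G(x)$.

Run the experiment for the coupling $F_N/\gamma$, with $e_{i,a}=\|\cdot-y_{i,a}\|^2$ and $e_{i,0}=e_{i,1}$. Up to an additive constant, every cost that occurs is $\|\cdot-s_i\|^2$ with $s_i\in X_i$. The laws in (d), run on rings with $\varepsilon=\eta^3/q$, therefore supply the policies needed for (14).

Since $\gamma t^2-t\ge-1/(4\gamma)$, identity (15) is replaced by
$$F_N(y_a)-\frac N{4\gamma}\le\min_{x\in X}\Big\{F_N(x)+\gamma\sum_i\|x_i-y_{i,a_i}\|^2\Big\}\le F_N(y_a).$$
Define $\phi_i$ as in Section IV-C, with $(1+\psi^{(m)})/2$ in place of $\psi^{(m)}$. Then (14) gives (12) with $\Lambda=2\gamma$ and
$$2\zeta=7\gamma\eta+4\eta+\frac1{4\gamma}.$$
Choosing first $\gamma$ large and then $\eta$ small proves (c). ∎

### F. Proof of Theorem III.6

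*(a)⇒(b).* Fix $\eta$, and take $\rho,k$ for $\varepsilon=\eta^3/2$. For a cluster $P$, let $P^\circ$ consist of the agents whose $\rho$-hop neighborhood lies in $P$. Every other agent is within $\rho$ hops of an endpoint of an edge between clusters. Assumption III.5 with $\nu=\eta/(2(\Delta+1)^\rho)$ thus gives $b$ and a partition with
$$\sum_P|P\setminus P^\circ|\le\eta N.$$

Let $z$ be a grid configuration of $P$, and give each $i\in P$ the cost $\frac jM\|\cdot-z_i\|$. Together with a message $\theta'$ and the seed, this determines $\hat x_i$ for every $i\in P^\circ$. We may therefore define
$$D_P(j,z;\theta',\xi):=\frac1{|P|}\sum_{i\in P^\circ}\|\hat x_i-z_i\|,\qquad W_P(z;\theta',\xi):=\frac1M\sum_{j=1}^MD_P(j,z;\theta',\xi)\in[0,1].$$

Given two grid configurations $z^1,z^2$ of the team, run the experiment with $A=2$, $e_{i,0}=0$, and $e_{i,a}=\|\cdot-z_i^a\|$. Let $\mu$ be concentrated on label $1$ and $\mu'$ on label $2$. By (15), the left side of (11) is $F_N(z^2)-F_N(z^1)$. At stage $r$, let $\theta$ be the actual message, and put $\bar\psi_P^r(z):=\mathbb EW_P(z;\theta,\xi)$.

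To compare $\psi^r$ with $\bar\psi^r$, we must control the dependence of $\theta$ on the slots. For each fixed $\theta'\in\{0,1\}^k$, let
$$Y_P(\theta'):=\frac{|P|K}M\sum_{a=1}^2(-1)^a\sum_{j=1}^M\mathbf 1\{\omega_P=(j,a)\}\,D_P(j,z_P^a;\theta',\xi).$$
Given $\xi$, these variables are independent over $P$, lie in intervals of length $2|P|K/M$, and have means
$$\bar Y_P(\theta')=|P|\big(W_P(z_P^2;\theta',\xi)-W_P(z_P^1;\theta',\xi)\big).$$
Since $\sum_P|P|^2\le bN$, inequality (3) gives
$$\mathbb E\max_{\theta'}\sum_P\big(Y_P(\theta')-\bar Y_P(\theta')\big)\le\frac{2K}M\sqrt{bNk}\le\eta N$$
whenever $N\ge N_0:=4K^2bk$.

The quantity $|P|(Z_P(2)-Z_P(1))$ differs from $Y_P(\theta)$ only through agents outside $P^\circ$. Their expected contribution is at most $|P\setminus P^\circ|$. Hence
$$\sum_P|P|\big(\psi_P^r(2)-\psi_P^r(1)\big)\le\sum_P|P|\big(\bar\psi_P^r(z_P^2)-\bar\psi_P^r(z_P^1)\big)+2\eta N.\tag{17}$$

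The array $W$ is the same function of $(\theta,\xi)$ in every experiment. The seed is independent of the choice of experiment, and $\theta$ has $k$ bits. Lemma IV.2 therefore applies to the set of all $\bar\psi^r$, with $v=q^b$. It gives an $\eta$-net $\bar\psi^{(1)},\dots,\bar\psi^{(d)}$, with $d$ bounded independently of $N$.

Let $\phi_P^m(x_P)$ be the value of $\bar\psi_P^{(m)}$ at a nearest grid configuration, and let $\sigma$ be the aggregate in (8). Combining (11), (17), the net error $2\eta N$, and the grid error $2\eta N$, we obtain (12) with $\Lambda=1$ and $2\zeta=11\eta$. Formula (13) then gives (8).

For $N<N_0$, use singleton clusters and one component $\phi_i^z(x_i)=\|x_i-z_i\|$ for each grid configuration $z$. Then $d\le q^{N_0}$. Taking $z$ nearest to $x$ verifies (12) with $\Lambda=1$ and $\zeta=\eta$.

*(b)⇒(a).* Treat the $N'$ clusters as agents. Give cluster $P$ the distance $\frac1b\sum_{i\in P}\|x_i-x_i'\|$, a grid of $q^b$ points, and the private cost $\frac1b\sum_{i\in P}c_i$. The proof of Theorem III.3 applies unchanged to these agents.

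Put $\alpha:=bN'/N$. The coupling $F_N/b$ is $(d,\Lambda,\zeta/\alpha)$-aggregative, with aggregation rules $\frac{|P|}b\phi_P$ and local functions $f_P(x_P,s)=g(\alpha s)/\alpha$.

Run Algorithm 1, pooling measurements within each cluster and broadcasting the polled tables. This is a $(b,k)$-law with $k$ independent of $N$. Its expected error in the original cost is at most
$$bN'(2\zeta/\alpha+16\eta)\le(2\zeta+16b\eta)N.$$
Choosing first $\zeta$ and then $\eta$ small proves (a). ∎

## V. Multi-robot Formations

In this section, we apply the results to three kinds of tasks.

*Interchangeable robots.* Suppose that the robots share a workspace and that $F$ is invariant under permutations, as in coverage or unlabeled formation tasks. Use a common grid, and let $\phi_i(x_i)\in\{0,1\}^q$ indicate a nearest grid point. Matching robots with equal grid points gives
$$|F(x')-F(x)|\le qN\|\sigma(x')-\sigma(x)\|_\infty+2\eta N.$$
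By (13), $F$ is $(q,q,\eta)$-aggregative. Every such task satisfying Assumption II.2 can therefore be solved to any fixed global accuracy with communication per link independent of $N$.

*Choosing a labeled formation.* Let $N$ be even and $X_i=[0,1]$. Take a set $\mathcal Z\subset\{0,1\}^{N/2}$ of $D$ words at mutual Hamming distance at least $N/8$. By the Gilbert–Varshamov bound, such a set exists for every $2\le D\le2^{N/11}$. Define
$$F(x):=\min_{z\in\mathcal Z}\|x-(z,z)\|_1.$$
This cost is $(D,1,0)$-aggregative: each component of $\sigma$ is the mean distance to one formation, and $g$ is the minimum.

Let $B$ be the second half of the team. Draw $z$ uniformly from $\mathcal Z$, set $c_i=|x_i-z_i|$ on the first half, and set $c_B=0$. Then $V(c)=0$.

Suppose that $J_c(\hat x)<N/16$. By the triangle inequality on the first half, the formation attaining $F(\hat x)$ must be $z$. Hence $\|\hat x_B-z\|_1<N/16$, and $z$ can be recovered from $\hat x_B$. For $\varepsilon\le1/32$, Markov's inequality shows that this occurs with probability at least $1/2$. By Fano's inequality, every $\varepsilon$-optimal policy has inflow at least
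$$\tfrac12\log_2D-1.$$

Thus the factor $\log d$ in Theorem III.3 cannot be improved. The exponential in Theorem III.1 cannot be improved either. Indeed, this task needs only $k=O(\log D)$ bits at each fixed accuracy. On the other hand, if it is $(d,1,1/128)$-aggregative, Theorem III.3 with $\eta=1/1024$ gives
$$\kappa(1,1/1024)\log_2(2d)\ge\tfrac12\log_2D-1.$$

*Escorting assigned partners.* Now let $F(x)=\sum_{i\le N/2}|x_i-x_{i+N/2}|$. With the same private costs, we have $V(c)=0$ and $J_c(x)\ge\|x_B-z\|_1$. Taking $D=\lfloor2^{N/11}\rfloor$ shows that $\mathsf C_{1/32}(F)=\Omega(N)$. Although convex, this task is not scalable on arbitrary networks. If partners are neighbors, it has the form (8) with $b=2$.

## VI. Conclusion

We proved that a Lipschitz task can be optimized on arbitrary networks with communication independent of the team size exactly when it is uniformly approximable by aggregative costs. Up to changes of accuracy and factors independent of $N$, the number of bits per link is the logarithm of the aggregate dimension. On fixed planar networks of bounded degree with a short broadcast, aggregates of bounded clusters play the same role.

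These results concern a fixed error per agent and do not classify exact optimization. Their constants grow exponentially with the state dimension of one agent. The matching law uses a shared seed and a public coupling, and it is designed to save communication rather than computation.

## Appendix A. Proof of Lemma IV.1

Let $v_r:=\mathbb EV(c)$ at stage $r$. Changing one private cost changes $V$ by at most $1$, and each agent is a probe with probability $\eta$. Therefore
$$|v_0-\bar V(\mu)|\le\eta N,\qquad|v_R-\bar V(\mu')|\le\eta N.\tag{A.1}$$

Fix $r<R$ and run the experiment at stage $r$. Independently of it and of each other, draw $\alpha_P\sim\mu_P$ and $\alpha_P'\sim\mu_P'$ for every $P$. We form new costs $c^+$ by changing only clusters with $\alpha_P\ne\alpha_P'$, as follows.

- If $\omega_P=(j,\alpha_P)$ with $j\ge1$, lower the level to $j-1$.
- If $\omega_P=(j,\alpha_P')$ with $j\le M-1$, raise the level to $j+1$.

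We claim that $c^+$ has the distribution of stage $r+1$. Condition on labels $\alpha_P\ne\alpha_P'$. The slots with label $\alpha_P$ now carry the levels $0,0,1,\dots,M-1$, and those with label $\alpha_P'$ carry $1,\dots,M,M$. Level $0$ gives the same cost for every label. The net effect is thus to move probability $1/K$ from the cost $(e_{i,\alpha_P})_{i\in P}$ to the cost $(e_{i,\alpha_P'})_{i\in P}$. This description also holds trivially when the labels coincide.

Averaging over the labels gives exactly the change of slot $r+1$ from $\mu_P$ to $\mu_P'$. The clusters remain independent, which proves the claim.

Since $\hat x\in X$, we have
$$V(c^+)\le J_c(\hat x)+\sum_i(c_i^+-c_i)(\hat x_i).\tag{A.2}$$
The left side has mean $v_{r+1}$, and $\mathbb EJ_c(\hat x)\le v_r+\varepsilon N$. To evaluate the last sum, put
$$E_P(j,a):=\mathbb E\Big[\frac1{|P|}\sum_{i\in P}(e_{i,a}-e_{i,0})(\hat x_i)\ \Big|\ \omega_P=(j,a)\Big]\in[-1,1],$$
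so that $\psi_P^r(a)=\frac1M\sum_{j=1}^ME_P(j,a)$.

The auxiliary labels are independent of $(\omega,\hat x)$. Given $\alpha_P\ne\alpha_P'$, the expected contribution of $P$ to the sum in (A.2) is therefore
$$\frac{|P|}{KM}\Big(\sum_{j=0}^{M-1}E_P(j,\alpha_P')-\sum_{j=1}^ME_P(j,\alpha_P)\Big)\le\frac{|P|}K\big(\psi_P^r(\alpha_P')-\psi_P^r(\alpha_P)+2\eta\big).$$
When the labels coincide, the contribution is zero and the same upper bound holds. Hence
$$v_{r+1}-v_r\le\varepsilon N+\frac1K\sum_P|P|\langle\psi_P^r,\mu_P'-\mu_P\rangle+\frac{2\eta N}K.$$
Summing over $r$, and using $R\varepsilon\le\eta$, $R\le K$, and (A.1), gives (11). ∎

## Appendix B. Proof of Lemma IV.2

Let $\psi^{(1)},\dots,\psi^{(d)}$ be a maximal subset of $\Psi$ with pairwise distances greater than $\eta$. It is finite because $\Psi$ is bounded in a finite-dimensional space. By maximality, it is an $\eta$-net.

Draw $m$ uniformly from $[d]$ and set $t:=\lceil16v/\eta^2\rceil$. Given $m$, let $Z^1,\dots,Z^t$ be independent copies of $Z^{\psi^{(m)}}$, with average $\bar Z$. For every $P$,
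$$\mathbb E\max_z|\bar Z_P(z)-\psi_P^{(m)}(z)|\le\Big(\mathbb E\sum_z|\bar Z_P(z)-\psi_P^{(m)}(z)|^2\Big)^{1/2}\le\sqrt{v/t}\le\eta/4.$$
Thus $\|\bar Z-\psi^{(m)}\|_*\le\eta/2$ with probability at least $1/2$. On this event, the nearest net element identifies $m$. Fano's inequality and conditional independence give
$$\tfrac12\log_2d-1\le I(m;Z^1,\dots,Z^t)\le\sum_{j=1}^tI(m;Z^j)\le tk.\qquad∎$$

## Appendix C. Proof of Lemma IV.3

Let $\Phi(w):=-\operatorname{avg}_i\ln\mu_i^w(a_i^\star)\ge0$. For the empty word, $\Phi=\ln q$. If some $\ell\in\mathcal T$ violates the required inequality, append it to $w$.

Hoeffding's lemma states that $\ln\mathbb Ee^{tH}\le t\,\mathbb EH+t^2/8$ when $H$ lies in an interval of length $1$. By (6), the change in $\Phi$ is therefore
$$\operatorname{avg}_i\Big[4\beta\ell_i(a_i^\star)+\ln\sum_a\mu_i^w(a)e^{-4\beta\ell_i(a)}\Big]\le4\beta\operatorname{avg}_i\big[\ell_i(a_i^\star)-\langle\ell_i,\mu_i^w\rangle\big]+2\beta^2<-2\beta^2.$$
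The procedure stops after at most $\ln q/(2\beta^2)\le T$ steps. ∎
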